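# Non-Monotonic Standpoint Logic from Six Postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotonic S4F standpoint logic is one of many ways to select the intended models of a standpoint theory. We ask how much of its design is forced. For finite propositional theories over a fixed finite hierarchy of standpoints, we give six postulates on how intended models behave when a theory is rewritten or extended. None of them mentions fixpoints, minimisation or computability. We prove that a semantics satisfies them if and only if it is the McDermott–Doyle expansion semantics of a normal sublogic of standpoint logic with positive introspection across standpoints. Every such semantics, except the one that selects all models, has $\Sigma^P_2$-complete credulous and $\Pi^P_2$-complete sceptical reasoning. If definite rules must also receive their least-commitment reading, then for a single standpoint only non-monotonic S4F remains. For several standpoints, all remaining semantics agree with S4F standpoint logic on default theories. There is a greatest one among them, obtained from S4F standpoint logic by adding one frame condition.

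## 1 Introduction

Standpoint logic (Gómez Álvarez and Rudolph 2021) lets several parties share a vocabulary while disagreeing about its meaning. Each standpoint $s$ admits a set of precisifications, and $\Box_s\varphi$ states that $\varphi$ holds in all of them. The universal standpoint $*$ admits every precisification.

To reason by default in this setting, one has to select some models of a theory as the intended ones. Gorczyca and Strass (2026) do so with a multi-modal version of non-monotonic S4F. They obtain standpoint versions of default logic and answer set programming, and show that reasoning stays on the second level of the polynomial hierarchy. They also note that there are several candidate formalisms and no evident criterion for choosing among them. The choice matters even for very small theories.

**Example 1.** Let $f$ say that a plot of land is a forest, and let $\mathsf E$ be the standpoint of ecologists.

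The theory $\{\Box_*f\to f\}$ gives no evidence for $f$. Autoepistemic logic (Moore 1985) nevertheless assigns it an intended model in which $f$ is unequivocal, whereas non-monotonic S4F does not.

The theory $\{\Box_{\mathsf E}\Box_*f\}$ says that, according to the ecologists, everybody is committed to $f$. It is consistent and entails $f$ in monotonic standpoint logic. Yet it has no minimal model in S4F standpoint logic (Example 22).

In this work, we provide a criterion. We treat a semantics as an arbitrary function that selects models of finite theories, and call it *regular* if it satisfies six postulates. For every fixed finite hierarchy of standpoints, and with theories interpreted over finite vocabularies, we prove the following.

1. The regular semantics are exactly the expansion semantics of the normal sublogics of standpoint logic that contain $\Box_sp\to\Box_*\Box_sp$ for all $s$. They are also exactly the minimal-model semantics of certain classes of two-layer frames (Theorem 11). Thus both the fixpoint equation and the two-layer model theory follow from the postulates.
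2. Every regular semantics other than the one selecting all models has $\Sigma^P_2$-complete credulous and $\Pi^P_2$-complete sceptical reasoning (Theorem 16). If the postulate Cut is dropped, reasoning can be undecidable (Proposition 17).
3. We determine all regular semantics that treat definite rules correctly (Theorem 20). For one standpoint, non-monotonic S4F is the only one. In general, they all agree with the logic of Gorczyca and Strass on standpoint default theories. The greatest of them gives the second theory of Example 1 its expected model.

**Related Work.** Expansions are due to McDermott and Doyle (1980) and McDermott (1982). Shvarts (1990) placed autoepistemic logic in this scheme, and Schwarz (1992) gave the scheme a minimal-model semantics. Marek, Schwarz and Truszczyński (1993) showed that different modal logics often have the same expansions. The closest earlier argument for choosing S4F is that of Schwarz (1995), who showed that it is one of several logics that are maximal among those with the same expansions. These results presuppose the fixpoint scheme, whereas we derive it.

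Second-level complexity has been established for particular formalisms, among others by Gottlob (1992), by Schwarz and Truszczyński (1993) for S4 and S4F, and by Gorczyca and Strass (2026). It is not automatic, since the ground modal logics reach the third level (Donini, Nardi and Rosati 1997).

The closest axiomatic result we know is the characterisation of the disjunctive stable semantics by program transformations (Brass and Dix 1997). The postulates of Kraus, Lehmann and Magidor (1990) and their standpoint versions (Leisegang, Meyer and Rudolph 2026) concern defeasible consequence. Ours concern individual intended models.

Our proofs use frame formulas in the style of Jankov and Fine (see Fine 1974). They also use well-quasi-orders on finite frames, an idea that goes back to Fine (1971).

## 2 Background

We fix a *hierarchy*: a finite set $\mathcal S$ of standpoint names with a preorder $\preccurlyeq$ in which $*$ is greatest. Gorczyca and Strass read this preorder off the sharpening statements of a theory. We keep it outside the theory.

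A *vocabulary* $A$ is a finite subset of a countably infinite set of atoms. Formulas over $A$ are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_s\varphi\qquad(p\in A,\ s\in\mathcal S),$$
with the usual abbreviations, including $\Diamond_s:=\neg\Box_s\neg$. A formula without boxes is *objective*. A *theory* is a finite set of formulas. For a valuation $v\subseteq A$, the conjunction of the literals true in $v$ is $\hat v$.

### 2.1 Modal Logics

We use standard facts about Kripke semantics (Blackburn, de Rijke and Venema 2001). A *frame* has relations $R_s$ with $R_s\subseteq R_u$ whenever $s\preccurlyeq u$. We write $R_s(w)$ for the set of $R_s$-successors of $w$. A *Kripke model* $\mathfrak K$ adds a valuation $\gamma(w)$ for each world $w$.

We say that $\mathfrak K$ *satisfies* $\varphi$, written $\mathfrak K\Vdash\varphi$, if $\varphi$ is true at all worlds. We write $\Gamma\models\varphi$ if every Kripke model that satisfies $\Gamma$ satisfies $\varphi$.

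A *bounded morphism* between frames is a map $f$ with $f(R_s(w))=R'_s(f(w))$ for all $w$ and $s$. If it also preserves valuations, then the same formulas are true at $w$ and $f(w)$.

A *logic* $L$ contains all formulas valid on all frames and is closed under modus ponens, necessitation and substitution. We write $\Gamma\vdash_L\varphi$ if $\varphi$ is derivable from $\Gamma\cup L$ by modus ponens and necessitation. By completeness of the least logic, $\Gamma\models\varphi$ implies $\Gamma\vdash_L\varphi$.

We call $L$ *transitive* if it contains $\Box_sp\to\Box_*\Box_sp$ for all $s$. It then contains all formulas $\Box_sp\to\Box_u\Box_sp$. Induction on derivations therefore gives
$$\Gamma\cup\{\Box_s\varphi\}\vdash_L\psi\quad\Longrightarrow\quad\Gamma\vdash_L\Box_s\varphi\to\psi.\tag{1}$$

### 2.2 Standpoint Logic

A *state* over $A$ is a family $M=(M_s)_{s\in\mathcal S}$ of non-empty sets of valuations with $M_s\subseteq M_u$ whenever $s\preccurlyeq u$. It is a standpoint structure in which precisifications with equal valuations have been identified. We regard it as the Kripke model with worlds $M_*$ and $R_s(v)=M_s$. A boxed formula is thus true at all worlds of a state or at none.

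The formulas true in all states form propositional standpoint logic $\mathsf{SL}$. The set of formulas over $A$ satisfied by $M$ is $\mathit{Th}(M)$. Inclusion of states is componentwise. The *restriction* $M|_{A'}$ to $A'\subseteq A$ replaces each $v$ by $v\cap A'$, and it satisfies the same formulas over $A'$ as $M$.

### 2.3 Expansions

For a state $M$ over $A$, let $\mathit{Neg}(M)$ consist of the formulas $\neg\Box_s\varphi$ in $\mathit{Th}(M)$. For a logic $L\subseteq\mathsf{SL}$ and a theory $T$ over $A$, let $\mathrm{Exp}_L(T)$ be the set of states $M$ over $A$ with
$$\mathit{Th}(M)=\{\varphi\text{ over }A\mid T\cup\mathit{Neg}(M)\vdash_L\varphi\}.$$
This is the McDermott–Doyle equation, in the multi-modal form used by Gorczyca and Strass. To work with it, we put
$$\mu^M_s:=\bigvee_{v\in M_s}\hat v,\qquad \varepsilon_M:=\mu^M_*\land\bigwedge_{s\in\mathcal S}\Box_s\mu^M_s,\qquad N_M:=\{\Diamond_s(\varepsilon_M\land\hat v)\mid s\in\mathcal S,\ v\in M_s\}.$$

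**Lemma 2.** *Let $M$ be a state and $L\subseteq\mathsf{SL}$ a logic.*

1. *$N_M\cup\{\varepsilon_M\}\models\varphi$ for all $\varphi\in\mathit{Th}(M)$.*
2. *$M\in\mathrm{Exp}_L(T)$ iff $M\Vdash T$ and $T\cup\mathit{Neg}(M)\vdash_L\varepsilon_M$.*

**Proof.** In a model of $N_M\cup\{\varepsilon_M\}$, the map $\gamma$ is a valuation-preserving bounded morphism to $M$. This proves item 1. In item 2, "only if" is immediate. For "if", every derivable formula holds in $M$ because $L\subseteq\mathsf{SL}$. Every member of $\mathit{Th}(M)$ is derivable by item 1, since $N_M\subseteq\mathit{Neg}(M)$. □

## 3 Regular Semantics

**Definition 3.** A *semantics* assigns to every vocabulary $A$ and theory $T$ over $A$ a set $\mathrm{Sem}_A(T)$ of states over $A$ that satisfy $T$. These are the *intended models* of $T$. We require $\mathrm{Sem}_\emptyset(\emptyset)\neq\emptyset$, and omit $A$ when it does not change.

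**Definition 4.** A semantics is *regular* if it satisfies the following postulates.

- **(P1) Equivalence.** If $T$ and $T'$ have the same Kripke models, then $\mathrm{Sem}(T)=\mathrm{Sem}(T')$.
- **(P2) Confirmation.** If $M\in\mathrm{Sem}(T)$ and $M\Vdash\varphi$, then $M\in\mathrm{Sem}(T\cup\{\varphi\})$.
- **(P3) Ignorance.** $\mathrm{Sem}(T\cup\{\neg\Box_s\varphi\})\subseteq\mathrm{Sem}(T)$.
- **(P4) Cut.** $\mathrm{Sem}(T\cup\{\Box_s\varphi\})\cap\mathrm{Sem}(T\cup\{\Box_s\varphi\to\psi\})\subseteq\mathrm{Sem}(T)$.
- **(P5) Extension.** Let $M\in\mathrm{Sem}_A(T)$ and $\psi\in\mathit{Th}(M)$. Let $M'$ be a state over $B\supseteq A$ with $M'|_A=M$, and let $\delta_s$ be objective formulas with $M'_s=\{v\subseteq B\mid v\cap A\in M_s,\ v\Vdash\delta_s\}$ for all $s$. Then
$$M'\in\mathrm{Sem}_B\Big(T\cup\Big\{\psi\to\Big(\delta_*\land\bigwedge_s\Box_s\delta_s\Big)\Big\}\Big).$$
- **(P6) Abbreviation.** Let $T$ and $\varphi$ be over $A$, and let $q\notin A$. If $M'\in\mathrm{Sem}_{A\cup\{q\}}(T\cup\{q\leftrightarrow\varphi\})$, then $M'|_A\in\mathrm{Sem}_A(T)$.

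Postulate (P1) assumes only the least normal modal logic. (P2) is cautious monotony for a single model. (P3) says that a statement of non-commitment can discard intended models but cannot create them.

(P4) expresses that justification is not circular. If the rule $\Box_s\varphi\to\psi$ is used to justify $M$, then its premise must have been justified without it. If that premise already suffices for $M$, the rule is not needed.

(P5) is a weak form of splitting (Lifschitz and Turner 1994). A rule whose premise holds may introduce new atoms, with a separate specification for each standpoint, provided that no precisification is lost. Finally, (P6) says that naming a formula creates no intended models.

### 3.1 Expansions Are Regular

**Proposition 5.** *For every logic $L\subseteq\mathsf{SL}$, $\mathrm{Exp}_L$ is a semantics that satisfies all postulates except possibly (P4). If $L$ is transitive, then $\mathrm{Exp}_L$ is regular.*

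**Proof.** We use Lemma 2 throughout. For the unique state $M$ over $\emptyset$, the formula $\varepsilon_M$ is valid, so $\mathrm{Exp}_L$ is a semantics. (P1) and (P2) are immediate. In (P3), the added formula belongs to $\mathit{Neg}(M)$ for every state $M$ that satisfies it.

For (P5), the state $M'$ satisfies the extended theory, and $\mathit{Neg}(M)\subseteq\mathit{Neg}(M')$. From the extended theory and $\mathit{Neg}(M')$ we can therefore derive $\varepsilon_M$ and $\psi$, and then $\delta_*\land\bigwedge_s\Box_s\delta_s$. Since $\mu^M_s\land\delta_s$ is equivalent to $\mu^{M'}_s$, we obtain $\varepsilon_{M'}$.

For (P6), let $M=M'|_A$. Take a derivation of $\varepsilon_M$ from $T\cup\{q\leftrightarrow\varphi\}\cup\mathit{Neg}(M')$ and substitute $\varphi$ for $q$. The definition becomes a tautology. Members of $\mathit{Neg}(M')$ become members of $\mathit{Neg}(M)$, because $M'\Vdash q\leftrightarrow\varphi$.

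For (P4), let $M$ be intended for both extended theories and put $\Gamma=T\cup\mathit{Neg}(M)$. Then $\psi\in\mathit{Th}(M)$, so the first hypothesis gives $\Gamma\cup\{\Box_s\varphi\}\vdash_L\psi$. By (1), $\Gamma\vdash_L\Box_s\varphi\to\psi$. The second hypothesis now gives $\Gamma\vdash_L\varepsilon_M$. □

### 3.2 Minimal Models

The following frames generalise those underlying S4F standpoint structures.

**Definition 6.** A *two-layer frame* $F=(O,I,\sigma,\rho)$ has disjoint, finite, non-empty sets $O$ of *outer* and $I$ of *inner* worlds, and monotone maps $\sigma,\rho\colon\mathcal S\to2^{O\cup I}$. We require $\sigma(*)=I$ and $\emptyset\ne\sigma(s)\subseteq\rho(s)$ for all $s$, and one of the following:

- $\rho(*)=O\cup I$, in which case $F$ is *reflexive*;
- $\rho(*)=I$ and $|O|=1$, in which case $F$ is *irreflexive*.

We put $R_s(w)=\sigma(s)$ for inner $w$ and $R_s(w)=\rho(s)$ for outer $w$.

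A two-layer frame $F'$ is an *image* of $F$ if there is a bounded morphism from $F$ onto $F'$. A class of two-layer frames is *closed* if it contains all images of its members.

An outer world generates the whole frame, on which $R_*$ is not universal. An inner world generates $I$, on which $R_*$ is universal. Surjective bounded morphisms therefore preserve both layers. They are exactly the maps with $f(O)=O'$, $f(\sigma(s))=\sigma'(s)$ and $f(\rho(s))=\rho'(s)$ for all $s$.

**Definition 7.** A *model over* a state $M$ is a Kripke model on a two-layer frame with $\sigma(s)=M_s$ for all $s$ and $\gamma(v)=v$ for inner $v$.

A world $w$ *offends $M$ via $s$* if $\gamma(w)\notin M_s$ and either $s=*$ or $w\in\rho(s)$. A *challenger* of $M$ is a model over $M$ with an offending world.

For a closed class $\mathcal C$, the set $\mathrm{Min}_{\mathcal C}(T)$ consists of the states $M\Vdash T$ such that no challenger of $M$ with frame in $\mathcal C$ satisfies $T$.

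Every model over $M$ satisfies $\mathit{Neg}(M)$. In a challenger, $\varepsilon_M$ is false at all outer worlds. Any other model over $M$ satisfies $\varepsilon_M$, and hence $\mathit{Th}(M)$ by Lemma 2.

Three closed classes will be important:

- $\mathcal C_{\rm refl}$ consists of all reflexive frames.
- $\mathcal C_{\rm S4F}$ consists of the reflexive frames with $\rho(s)\cap I=\sigma(s)$ for all $s$.
- $\mathcal C_{\rm bal}$ consists of the *balanced* frames, those in $\mathcal C_{\rm S4F}$ with $\rho(s)\cap O\neq\emptyset$ for all $s$.

The semantics of Gorczyca and Strass is $\mathrm{Min}_{\mathcal C_{\rm S4F}}$. Their outer precisifications of $s$ are our $\rho(s)\cap O$, and their strictly preferred structures become challengers once worlds with equal valuations are merged within each layer. For $\mathcal S=\{*\}$, this is non-monotonic S4F.

### 3.3 Characterising Regular Semantics

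Let $M$ be a state over $A$. Its *inner descriptions* are the valuations $v\in M_*$. Its *outer descriptions* are symbols $v^\circ$ for $v\subseteq A$. We put
$$[v]:=\varepsilon_M\land\hat v,\qquad[v^\circ]:=\neg\varepsilon_M\land\hat v.$$
At each world $w$ of a Kripke model, $[e]$ is true for exactly one description $e$, denoted $\mathrm{des}(w)$.

A challenger is *reduced* if its outer worlds have distinct valuations. We then identify its worlds with their descriptions. Merging outer worlds with equal valuations turns any challenger into a reduced one. The result satisfies the same formulas, and its frame is an image of the original frame.

Up to isomorphism, every two-layer frame carries a reduced challenger: give all its worlds distinct valuations over a large enough vocabulary. We call such a challenger *separated*.

For a reduced challenger $\mathfrak F$, let
$$\chi_{\mathfrak F}:=\bigvee_{e\in O\cup I}\Big([e]\land\bigwedge_s\Big(\Box_s\bigvee_{e'\in R_s(e)}[e']\ \land\bigwedge_{e'\in R_s(e)}\Diamond_s[e']\Big)\Big).$$

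**Lemma 8.** *Let $\mathfrak F$ be a reduced challenger of $M$ with frame $F$.*

1. *A Kripke model $\mathfrak K$ satisfies $\chi_{\mathfrak F}$ iff $\mathrm{des}$ is a bounded morphism from $\mathfrak K$ to $\mathfrak F$. In that case it preserves valuations, and it is onto if $\mathfrak K\not\Vdash\varepsilon_M$.*
2. *Both $\mathfrak F$ and $M$ satisfy $\chi_{\mathfrak F}$, and $\chi_{\mathfrak F}\models\varphi$ whenever $\mathfrak F\Vdash\varphi$.*
3. *For closed $\mathcal C$, we have $F\in\mathcal C$ iff $M\notin\mathrm{Min}_{\mathcal C}(\{\chi_{\mathfrak F}\})$.*

**Proof.** The formula spells out the bounded morphism condition, and descriptions record valuations. If $\varepsilon_M$ is false somewhere in $\mathfrak K$, the range of $\mathrm{des}$ contains an outer world, which generates $\mathfrak F$. This proves item 1, and item 2 follows. For item 3, note that $\mathfrak F$ is itself a challenger satisfying $\chi_{\mathfrak F}$, and that every such challenger maps onto $\mathfrak F$. □

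Given a regular semantics, we call a reduced challenger $\mathfrak F$ of $M$ *harmless* if $M\in\mathrm{Sem}(\{\chi_{\mathfrak F}\})$. The next lemma transfers harmlessness to other theories, states and vocabularies.

**Lemma 9.** *Let $\mathrm{Sem}$ be regular and let $\mathfrak F$ be a harmless challenger of a state $M$ over $A$. Let $U$ be a theory and $M'\Vdash U$ a state, both over $A'$.*

*Let $f$ map the descriptions for $M'$ that occur in Kripke models of $U$ to worlds of $\mathfrak F$, inner to inner and outer to outer. Suppose that $f\circ\mathrm{des}$ is a bounded morphism of frames on every Kripke model of $U$. Then $M'\in\mathrm{Sem}_{A'}(U)$.*

**Proof.** Assume first that $A\cap A'=\emptyset$. Applying the hypothesis to the model $M'$ gives $f(M'_s)=M_s$. Hence
$$M''_s:=\{v\cup f(v)\mid v\in M'_s\}$$
defines a state over $A\cup A'$ with restrictions $M$ and $M'$. It satisfies $U$ and the definitions
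$$D:=\Big\{p\leftrightarrow\bigvee\{[e]\mid p\in\gamma(f(e))\}\ \Big|\ p\in A\Big\}.$$

We claim that every Kripke model of $U\cup D$ satisfies $\chi_{\mathfrak F}$ and $\varepsilon_M\to\varepsilon_{M''}$. In such a model, the bounded morphism $g=f\circ\mathrm{des}$ preserves the valuations over $A$. So $\chi_{\mathfrak F}$ holds.

Now let $\varepsilon_M$ be true at $w$. Then $g(w)$ is inner, so $\mathrm{des}(w)$ is some $v\in M'_*$. Thus $\varepsilon_{M'}$ is true at $w$, and $w$ has valuation $v\cup f(v)\in M''_*$. If $w'\in R_s(w)$, then $g(w')$ is inner too, so $w'$ has a valuation $v'\cup f(v')$. Here $v'\in M'_s$, because $\varepsilon_{M'}$ is true at $w$. Hence $\varepsilon_{M''}$ is true at $w$, which proves the claim.

By (P5) with $\psi=\varepsilon_M$ and $\delta_s=\mu^{M''}_s$, the state $M''$ is intended for $\{\chi_{\mathfrak F},\ \varepsilon_M\to\varepsilon_{M''}\}$. By (P2), we may add $U\cup D$. By the claim and (P1), we may then drop the first two formulas. Removing the definitions one at a time by (P6) gives $M'\in\mathrm{Sem}_{A'}(U)$.

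If $A$ and $A'$ overlap, let $\mathfrak F_1$ be a copy of $\mathfrak F$ whose atoms are renamed apart from $A\cup A'$. The disjoint case, applied to $\{\chi_{\mathfrak F_1}\}$ and the isomorphism, shows that $\mathfrak F_1$ is harmless. We then use $\mathfrak F_1$ in place of $\mathfrak F$. □

We can now recover a class of frames from an abstract semantics. Cut reduces every theory to theories in which all worlds falsifying $\varepsilon_M$ see the same descriptions, and Lemma 9 applies to these.

**Proposition 10.** *Every regular semantics equals $\mathrm{Min}_{\mathcal C}$ for a closed class $\mathcal C$.*

**Proof.** Let $\mathfrak F$ and $\mathfrak F'$ be reduced challengers, possibly of different states, such that the frame of $\mathfrak F$ is an image of that of $\mathfrak F'$. If $\mathfrak F$ is harmless, then so is $\mathfrak F'$, by Lemma 9 with $U=\{\chi_{\mathfrak F'}\}$. Harmlessness therefore depends only on the isomorphism type of the frame, and the frames whose reduced challengers are not harmless form a closed class $\mathcal C$. We show $\mathrm{Sem}(T)=\mathrm{Min}_{\mathcal C}(T)$.

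"⊆": Let $M\in\mathrm{Sem}(T)$, and suppose that a challenger $\mathfrak F$ of $M$ with frame in $\mathcal C$ satisfies $T$. We may assume that $\mathfrak F$ is reduced. By (P2), $M\in\mathrm{Sem}(T\cup\{\chi_{\mathfrak F}\})$. Since $\chi_{\mathfrak F}$ entails $T$, (P1) shows that $\mathfrak F$ is harmless, a contradiction.

"⊇": Let $M\in\mathrm{Min}_{\mathcal C}(T)$. Write $\varepsilon$ for $\varepsilon_M$ and put $\psi:=\varepsilon\land\Box_*\varepsilon$. Let $\mathcal E$ consist, for all $s$, of the formula $\Box_s\mu^M_s$ and the formulas $\Box_s\neg[e]$ for descriptions $e\notin M_s$. For $Y\subseteq\mathcal E$, put
$$U_Y:=T\cup N_M\cup Y\cup\{\beta\to\psi\mid\beta\in\mathcal E\setminus Y\}.$$
The state $M$ satisfies every $U_Y$. It suffices to show $M\in\mathrm{Sem}(U_Y)$ for all $Y$. Indeed, eliminating the members of $\mathcal E$ one at a time by (P4) then gives $M\in\mathrm{Sem}(T\cup N_M)$, and (P3) removes $N_M$.

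Fix $Y$, write $U$ for $U_Y$, and put
$$\rho(s):=M_s\cup\{e\notin M_s\mid\Box_s\neg[e]\notin Y\}.$$

*Claim 1.* In every Kripke model of $U$, the set $\mathrm{des}(R_s(w))$ equals $M_s$ if $\varepsilon$ is true at $w$, and equals $\rho(s)$ otherwise.

*Proof of Claim 1.* We first show $U\models\varepsilon\to\Box_*\varepsilon$. If some $\Box_s\mu^M_s$ is not in $Y$, this follows from $\Box_s\mu^M_s\to\psi$. Otherwise all $\Box_s\mu^M_s$ hold everywhere, and then so does $\Box_*\varepsilon$.

By $N_M$, we always have $M_s\subseteq\mathrm{des}(R_s(w))$. If $\varepsilon$ is true at $w$, then it is true at every $R_s$-successor, and that successor has its valuation in $M_s$. This gives the first case.

Now let $\varepsilon$, and hence $\psi$, be false at $w$. Then a member of $\mathcal E$ is true at $w$ iff it belongs to $Y$. For $e\notin M_s$, this says that $w$ has an $R_s$-successor with description $e$ iff $e\in\rho(s)$. △

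Suppose first that $U\models\varepsilon$. Applying (P5) to the state in $\mathrm{Sem}_\emptyset(\emptyset)$ gives $M\in\mathrm{Sem}(\{\top\to\varepsilon\})$. Then (P2) and (P1) give $M\in\mathrm{Sem}(U)$.

Otherwise, some model of $U$ has a world $w_0$ at which $\varepsilon$ is false. Claim 1 applied to $w_0$ shows that $\rho$ is monotone. Let $\mathfrak G$ be the Kripke model whose worlds are the descriptions occurring in models of $U$, with their valuations. In it, $R_s(e)=M_s$ for inner $e$ and $R_s(e)=\rho(s)$ for outer $e$.

By Claim 1, $\mathrm{des}$ is a valuation-preserving bounded morphism from every model of $U$ to $\mathfrak G$. The ranges of these morphisms cover $\mathfrak G$. Hence $\mathfrak G\Vdash U$, and $\varepsilon$ is false at its outer descriptions.

Let $O:=\rho(*)\setminus M_*$ if this set is non-empty, and $O:=\{\mathrm{des}(w_0)\}$ otherwise. The generated submodel $\mathfrak F$ of $\mathfrak G$ on $O\cup M_*$ is a reduced challenger of $M$ that satisfies $T$. Since $M\in\mathrm{Min}_{\mathcal C}(T)$, it is harmless.

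Let $f$ fix the worlds of $\mathfrak F$ and send all other worlds of $\mathfrak G$ to one element of $O$. All successors in $\mathfrak G$ lie in $\mathfrak F$, and all outer descriptions have the same successors. So $f$ is a bounded morphism of frames, and Lemma 9 gives $M\in\mathrm{Sem}(U)$. □

This yields our representation theorem.

**Theorem 11.** *For a semantics $\mathrm{Sem}$, the following are equivalent:*

- *(a) $\mathrm{Sem}$ is regular.*
- *(b) $\mathrm{Sem}=\mathrm{Min}_{\mathcal C}$ for a closed class $\mathcal C$ of two-layer frames.*
- *(c) $\mathrm{Sem}=\mathrm{Exp}_L$ for a transitive logic $L\subseteq\mathsf{SL}$.*

*The class $\mathcal C$ is unique. In case (c), it consists of the two-layer frames on which $L$ is valid.*

**Proof.** Propositions 5 and 10 give (c)⇒(a)⇒(b). Lemma 8(3) gives uniqueness.

We next identify the class in case (c). Let $\mathfrak F$ be a separated challenger, of a state $M$, on a given frame $F$. If $L$ is valid on $F$, then $\mathfrak F$ satisfies everything derivable from $\{\chi_{\mathfrak F}\}\cup\mathit{Neg}(M)$. It does not satisfy $\varepsilon_M$, so $M\notin\mathrm{Exp}_L(\{\chi_{\mathfrak F}\})$.

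If $L$ is not valid on $F$, then some $\theta\in L$ fails in $\mathfrak F$, because every set of worlds of $\mathfrak F$ is definable and $L$ is closed under substitution. Lemma 8(1) then gives
$$\{\chi_{\mathfrak F},\theta\}\models\varepsilon_M,\tag{2}$$
so $M\in\mathrm{Exp}_L(\{\chi_{\mathfrak F}\})$. By Lemma 8(3), $F\in\mathcal C$ iff $L$ is valid on $F$.

For (b)⇒(c), let $L$ consist of the formulas of $\mathsf{SL}$ that are valid on all frames in $\mathcal C$. It is transitive, since $\sigma(s)\subseteq\rho(s)$ in every two-layer frame. By the preceding paragraphs, it suffices to show that $L$ is not valid on any two-layer frame $F\notin\mathcal C$.

Take $\mathfrak F$ and $M$ as above. The formula $(\chi_{\mathfrak F}\land\Box_*\chi_{\mathfrak F})\to\varepsilon_M$ fails in $\mathfrak F$, and we show that it belongs to $L$. Suppose it is false at a world $w$ of a state or of a model with frame in $\mathcal C$. Since $R_*$ is transitive, the submodel generated by $w$ satisfies $\chi_{\mathfrak F}$, and so it maps onto $\mathfrak F$. Its relation $R_*$ is therefore not universal, so it is the whole of a model with frame in $\mathcal C$. Thus $F\in\mathcal C$, a contradiction. □

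## 4 Regular Semantics: Complexity Analysis

We fix a regular semantics $\mathrm{Sem}=\mathrm{Min}_{\mathcal C}$. An input consists of a vocabulary $A$, a theory $T$ and a formula $\xi$. *Credulous* reasoning asks whether some intended model of $T$ satisfies $\xi$, and *sceptical* reasoning asks whether all do.

### 4.1 Finitely Many Forbidden Frames

The *type* of a world $w$ of a two-layer frame is the pair
$$(\{s\mid w\in\sigma(s)\},\ \{s\mid w\in\rho(s)\}).$$
There are at most $m:=4^{|\mathcal S|}$ types. Merging worlds within a layer yields an image, in which the type of a world is the componentwise union of the types of its preimages. Two frames are *$k$-similar* if, for each type, their numbers of worlds of that type are equal or both at least $k$.

**Lemma 12.** *There are finitely many frames such that $\mathcal C$ consists of the two-layer frames that have none of them as an image. Moreover, there is a $k\ge1$ such that $k$-similar frames are both in $\mathcal C$ or both outside it.*

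**Proof.** Write $F'\le F$ if the same types occur in both frames and no type occurs more often in $F'$ than in $F$. A type-preserving surjection then shows that $F'$ is an image of $F$. So the complement of $\mathcal C$ is upward closed under $\le$.

By Dickson's lemma, every subset of $\mathbb N^n$ has finitely many minimal elements. Applying it to each possible set of occurring types, we find that the complement has finitely many minimal frames $F_i$, up to isomorphism. Thus $F\notin\mathcal C$ iff $F_i\le F$ for some $i$. Take any $k\geq 1$ that bounds the sizes of the $F_i$. □

In particular, there are only countably many regular semantics, and membership in $\mathcal C$ is decided by a finite table. We fix $k$ as in the lemma.

### 4.2 Representing Intended Models

The usual method represents an intended model by the truth values of the boxed subformulas (Shvarts 1990). Here these values need not determine the model. Moreover, a challenger may add exponentially many inner worlds to the sets $\rho(s)$. We handle both problems by selecting a small set of valuations.

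Let $\mathcal B$ be the set of subformulas $\Box_s\varphi$ of $T\cup\{\xi\}$, and call each such $\varphi$ a *body*. Given a state $M$, we evaluate subformulas at an arbitrary valuation $v\subseteq A$ by giving the members of $\mathcal B$ their values in $M$. The *label* of $v$ is $\lambda_M(v):=\{s\mid v\in M_s\}$.

**Definition 13.** A set $X\subseteq M_*$ is a *core* of $M$ if the following holds for every non-empty $\ell\subseteq\mathcal S$ and every set $Y$ of at most $|\mathcal S|$ bodies. Among the valuations that have label $\ell$ and falsify all members of $Y$, the set $X$ contains either all or at least $km(m+1)$.

Since $\mathcal S$ and $k$ are fixed, every state has a core of polynomial size. Write $M\cap X$ for $(M_s\cap X)_s$, which is a state by the case $Y=\emptyset$.

Every state $M'$ with $M\cap X\subseteq M'\subseteq M$ gives $\mathcal B$ the same values as $M$. This follows by induction on formulas, because $X$ contains a witness for every false box.

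**Lemma 14.** *Let $X$ be a core of $M\Vdash T$, and let $M'$ be a state with $M\cap X\subseteq M'\subseteq M$. Let $\mathfrak F'\Vdash T$ be a model over $M'$ with frame in $\mathcal C$.*

*Then there is a model $\mathfrak F\Vdash T$ over $M$ with frame in $\mathcal C$ and with $\rho'(s)\subseteq\rho(s)$ for all $s$. It has the same outer worlds as $\mathfrak F'$, with the same valuations and the same values of $\mathcal B$.*

**Proof.** Call $s$ *blocked* at $v\in M_*$ if $v$ falsifies the body of some $\Box_s\varphi\in\mathcal B$ that is true at the outer worlds of $\mathfrak F'$. If $v\in\rho'(s)$, then $s$ is not blocked at $v$.

Let $v\in M_*\setminus X$, and choose one such body for each standpoint blocked at $v$. The core contains $km(m+1)$ valuations with label $\lambda_M(v)$ that falsify all the chosen bodies. At least $k(m+1)$ of them have the same type $t(v)$ in $\mathfrak F'$. Let $t'(v)$ be the type of $v$ in $\mathfrak F'$, or $(\emptyset,\emptyset)$ if $v\notin M'_*$.

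Define $\mathfrak F$ on $O\cup M_*$ as follows. The worlds in $O\cup X$ keep their types, and each $v\in M_*\setminus X$ receives the type $t(v)\cup t'(v)$. The first component of this type is $\lambda_M(v)$, so $\mathfrak F$ is a model over $M$. Its second component contains no standpoint blocked at $v$.

By induction on formulas, boxes in $\mathcal B$ that were true at outer worlds therefore remain true. False ones keep their witnesses, since $\rho'(s)\subseteq\rho(s)$. Hence $\mathfrak F\Vdash T$.

It remains to show that the frame $F$ of $\mathfrak F$ is in $\mathcal C$. Group the worlds $v\in M'_*\setminus X$ by the pair $(t,t')=(t(v),t'(v))$, and let $n(t,t')$ be the size of a group. For each group, reserve $\min(k,n(t,t'))$ worlds of $X$ of type $t$, using disjoint sets for different groups. There are at most $m$ groups for each $t$. So this is possible, and it leaves at least $k$ unreserved worlds of each type $t(v)$ with $v\in M_*\setminus X$.

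Map each group onto its reserved worlds and fix all other worlds. This yields an image $F''\in\mathcal C$ of the frame of $\mathfrak F'$, in which the reserved worlds have type $t\cup t'$.

Every type of the form $t(v)$ occurs at least $k$ times in both $F$ and $F''$. Consider any other type $t_0$, and let $c$ be the number of worlds in $O\cup X$ that have type $t_0$ in $\mathfrak F'$. Then $t_0$ occurs
$$c+\sum_{t\cup t'=t_0}n(t,t')\ \text{ times in }F,\qquad c+\sum_{t\cup t'=t_0}\min(k,n(t,t'))\ \text{ times in }F''.$$
So $F$ and $F''$ are $k$-similar, and $F\in\mathcal C$ by Lemma 12. □

The *profile* of a valuation $v$, relative to the values of $\mathcal B$, records two things. The first is whether $v$ satisfies $T$. The second is the set of all $s$ such that $v$ satisfies the body of every true $\Box_s\varphi\in\mathcal B$. The number of profiles is bounded by a constant.

**Lemma 15.** *Let $X$ be a core of $M\in\mathrm{Sem}(T)$. Define $M'$ by $\lambda_{M'}(v):=\lambda_M(v)$ for $v\in X$, and otherwise by*
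$$\lambda_{M'}(v):=\bigcap\{\lambda_M(v')\mid v'\subseteq A,\ v'\notin X,\ v'\text{ has the profile of }v\}.$$
*Then $M'\in\mathrm{Sem}(T)$, and $M\Vdash\xi$ implies $M'\Vdash\xi$.*

**Proof.** The new labels are upward closed and $M\cap X\subseteq M'\subseteq M$. So $M'$ is a state with the same values of $\mathcal B$. It satisfies $T$, and it satisfies $\xi$ if $M$ does.

Suppose that $\mathfrak F'\Vdash T$ is a challenger of $M'$ with frame in $\mathcal C$. Let $w$ offend $M'$ via $s$, and put $v=\gamma(w)$. The model $\mathfrak F$ given by Lemma 14 is not a challenger, because $M$ is intended. This has two consequences.

First, $\mathfrak F\Vdash\mathit{Th}(M)$. So at every world of $\mathfrak F'$, the members of $\mathcal B$ have their values in $M$. Second, $v\in M_s\setminus M'_s$. Hence $v\notin X$, and some $v'\notin X$ with the same profile is not in $M_s$.

Exchange the valuations $v$ and $v'$ throughout $\mathfrak F'$. The frame is unchanged. As $\lambda_{M'}(v)=\lambda_{M'}(v')$, the result is again a model over $M'$, up to renaming inner worlds.

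By induction on formulas, the members of $\mathcal B$ keep their values everywhere. True boxes remain true because every world keeps its profile, and false boxes have witnesses in $X$. Since profiles are unchanged, $T$ still holds.

Now apply Lemma 14 to this model. In the result, $w$ has valuation $v'$ and offends $M$ via $s$. This contradicts $M\in\mathrm{Sem}(T)$. □

### 4.3 Complexity of Reasoning

**Theorem 16.** *Fix a hierarchy and a regular semantics other than the one that selects all models. Then existence of an intended model and credulous reasoning are $\Sigma^P_2$-complete, and sceptical reasoning is $\Pi^P_2$-complete.*

**Proof.** Existence is credulous reasoning with $\xi=\top$. Conversely, by (P2) and (P3), the intended models of $T\cup\{\Diamond_*\Box_*\xi\}$ are the intended models of $T$ that satisfy $\xi$. Also, every state satisfies exactly one of $\xi$ and $\neg\Box_*\xi$. So it suffices to treat credulous reasoning.

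*Membership.* By Lemma 15, we need only consider states $M'$ given by the following data: the values of $\mathcal B$, a polynomial-size set $X$ with its labels, and a table that assigns a label to each profile. We guess these data, with all labels upward closed. They determine $\lambda_{M'}(v)$ in polynomial time. Evaluating formulas under the guessed values, we use an NP oracle to verify that

- each $M'_s$ is non-empty,
- each $\Box_s\varphi\in\mathcal B$ was guessed true iff no $v\in M'_s$ falsifies $\varphi$, and
- no $v\in M'_*$ falsifies a member of $T\cup\{\xi\}$.

Then $M'$ is a state, the guessed values are correct by induction, and $M'\Vdash T\cup\{\xi\}$. We next compute a polynomial-size core $X'$ of $M'$ by prefix search with the oracle.

Finally, we ask whether there are a set $Z$ with $X'\subseteq Z\subseteq M'_*$ and a model over $M'\cap Z$ that

- has at most $|X'|+km+|\mathcal B|+1$ worlds,
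- satisfies $T$ and has its frame in $\mathcal C$, and
- has a world that offends $M'$.

This is an NP query by Lemma 12. We accept iff the answer is negative.

If such a model exists, Lemma 14 turns it into a challenger of $M'$ that satisfies $T$ and has its frame in $\mathcal C$. Conversely, suppose such a challenger is given. Keep $X'$, an offending world, $k$ worlds of each type (all if there are fewer), and a witness for each member of $\mathcal B$ that is false at the outer worlds. The resulting frame is $k$-similar to the original one. By induction, all subformulas keep their values at the remaining worlds. So the query has a positive answer.

*Hardness.* We use saturation (Eiter and Gottlob 1995). By assumption, $\mathcal C\ne\emptyset$. Collapsing both layers of one of its frames gives a frame $F_0\in\mathcal C$ with one inner and one outer world. Given a quantified Boolean formula $\exists\bar x\,\forall\bar y\,\varphi$, take a fresh atom $z$, let $A$ consist of $\bar x$, $\bar y$ and $z$, and put
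$$T:=\{\Diamond_*x_i\to x_i,\ \Diamond_*\neg x_i\to\neg x_i\mid x_i\in\bar x\}\cup\Big\{\varphi\to z,\ z\to\bigwedge_jy_j\Big\}.$$

The states satisfying $T\cup\{z\}$ are exactly those with a single valuation, which makes $z$ and all $y_j$ true. Let $M$ be such a state, with assignment $a$ to $\bar x$. In every model over $M$ that satisfies $T$, the outer worlds also assign $a$ to $\bar x$.

If $\forall\bar y\,\varphi(a,\bar y)$ holds, the outer worlds make $z$ and all $y_j$ true. Then no world offends $M$, so $M$ is intended. If instead $\varphi(a,b)$ is false for some $b$, give the outer world of $F_0$ the assignments $a$ and $b$, with $z$ false. This is a challenger of $M$ that satisfies $T$. Thus $z$ follows credulously iff $\exists\bar x\,\forall\bar y\,\varphi$ is true. □

By Theorem 11, the upper bounds hold for the expansions of every transitive $L\subseteq\mathsf{SL}$, whether or not $L$ is decidable. They fail without Cut.

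**Proposition 17.** *Let $\mathcal S=\{s,*\}$ with $*\not\preccurlyeq s$. There is a semantics that satisfies all postulates except (P4) and has undecidable credulous reasoning.*

**Proof.** Let $P$ be an undecidable set of primes. For $r\in P$ and a state $M$, extend the frame of $M$ by worlds $i\in\mathbb Z_r$ with $R_*(i)=\mathbb Z_r\cup M_*$ and $R_s(i)=\{i+1\}\cup M_s$. Let $L$ be the logic of all these frames. Then $L\subseteq\mathsf{SL}$, so Proposition 5 applies to $\mathrm{Exp}_L$.

For a prime $n$, take atoms $c_i$ for $i\in\mathbb Z_n$. Let $T_n$ consist of all formulas $c_i\to\Diamond_sc_{i+1}$ and all $\neg(c_i\land c_j)$ with $i\ne j$. Put $\xi:=\bigwedge_i\neg c_i$. Exactly one state $M$ satisfies $\xi$, and it satisfies $T_n$.

If $n\in P$, extend $M$ by $\mathbb Z_n$ and make $c_i$ true exactly at $i$. This model satisfies $T_n\cup\mathit{Neg}(M)$ but not $\xi$. So $M\notin\mathrm{Exp}_L(T_n)$.

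If $n\notin P$, put $\theta:=\bigwedge T_n\land\Diamond_*\Box_*\xi$. We claim that $\Box_*\theta\to\xi$ belongs to $L$. Let $\Box_*\theta$ be true at a world $w$ of a model on one of our frames. Then $\xi$ is true at all worlds outside the cycle. If some $c_i$ is true at $w$, then $w$ lies on the cycle, and following the cycle shows that $c_{i+r}$ is true at $w$ as well. So $n$ divides $r$, which is impossible.

Since $\Diamond_*\Box_*\xi\in\mathit{Neg}(M)$, we can derive $\xi$, and hence $\varepsilon_M$, from $T_n\cup\mathit{Neg}(M)$. Thus $\xi$ follows credulously from $T_n$ iff $n\notin P$. □

## 5 Characterising S4F

We now add one requirement on theories whose meaning is not in dispute.

**Definition 18.** A theory is *definite* if it consists of rules
$$(\Box_{s_1}\alpha_1\land\dots\land\Box_{s_n}\alpha_n)\to\Box_s\alpha$$
with $n\geq0$ and objective $\alpha_i,\alpha$. The states that satisfy a definite theory are closed under componentwise union. If there are any, there is hence a greatest one, which makes the fewest objective commitments. A semantics is *grounded* if this greatest state is always the only intended model.

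A *rule theory* consists of objective formulas and of Boolean combinations of formulas $\Box_s\alpha$ and $\Box_u\neg\Box_s\alpha$ with objective $\alpha$. Definite theories are rule theories. So are the modal translations of standpoint default theories, logic programs and argumentation frameworks used by Gorczyca and Strass.

For states $M\subsetneq M^+$, let $M^+/M$ be the following model over $M$. Its outer worlds are copies of the valuations in $M^+_*$, and $\rho(s)$ consists of $M_s$ and the copy of $M^+_s$. It is a challenger of $M$ on a balanced frame.

**Lemma 19.** *Let $\mathcal C$ be closed with $\mathcal C_{\rm bal}\subseteq\mathcal C\subseteq\mathcal C_{\rm refl}$. Let $T$ be a rule theory and $M\Vdash T$. Then $M\in\mathrm{Min}_{\mathcal C}(T)$ iff there is no state $M^+\supsetneq M$ with $M^+/M\Vdash T$.*

**Proof.** "Only if" holds because $\mathcal C_{\rm bal}\subseteq\mathcal C$. For "if", let $\mathfrak F\Vdash T$ be a challenger of $M$ on a reflexive frame. Then $M^+_s:=\gamma(\rho(s))$ defines a state $M^+\supsetneq M$.

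Every valuation of $M^+/M$ occurs in $\mathfrak F$, so the objective formulas of $T$ hold in $M^+/M$. Each $\Box_s\alpha$ has the same value at the outer worlds of both models. Each $\Box_u\neg\Box_s\alpha$ has its value in $M$ at all worlds of every model over $M$. Hence $M^+/M\Vdash T$. □

**Theorem 20.** *A regular semantics $\mathrm{Min}_{\mathcal C}$ is grounded iff $\mathcal C_{\rm bal}\subseteq\mathcal C\subseteq\mathcal C_{\rm refl}$.*

**Proof.** "if": For definite $T$ and $M\Vdash T$, we have $M^+/M\Vdash T$ iff $M^+\Vdash T$. So Lemma 19 applies.

"only if": Suppose that $\mathcal C$ contains an irreflexive frame. Then it contains one with two worlds. Making $p$ true only at the inner world gives a challenger of the greatest model of $\{\Box_*p\}$ that satisfies this theory. Groundedness therefore implies $\mathcal C\subseteq\mathcal C_{\rm refl}$.

Now let $F=(O,I,\sigma,\rho)$ be balanced. Replace its inner worlds by the pairs $(w,s)$ with $w\in\sigma(s)$, and let $(w,s)$ belong to standpoint $u$ iff $s\preccurlyeq u$. The new frame is balanced and has $F$ as an image. We may therefore assume that every inner world $v$ has a standpoint $s_v$ with
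$$v\in\sigma(u)\iff s_v\preccurlyeq u.\tag{3}$$

Take a separated challenger on $F$, with inner state $M$ and valuation $\gamma$. Put $M^+_s:=\gamma(\rho(s))$ and consider the definite theory
$$T:=\{\Box_s\mu^{M^+}_s\mid s\in\mathcal S\}\cup\{\Box_s\neg\widehat{\gamma(o)}\to\Box_u\mu^M_u\mid s,u\in\mathcal S,\ o\in\rho(s)\cap O\}.$$
Both $M$ and $M^+$ satisfy $T$, so $M$ is not intended. Hence some challenger $\mathfrak F'\Vdash T$ of $M$, with valuation $\gamma'$, has its frame $F'$ in $\mathcal C$.

As $F'$ is reflexive, some $\Box_u\mu^M_u$ is false at its outer worlds. So all premises of the implications in $T$ are false there. Together with the first part of $T$, this gives $\gamma'(\rho'(s))=M^+_s$ for all $s$.

Define $f\colon F'\to F$ as follows. It fixes the inner worlds. It sends an outer world with valuation $\gamma(o)$, where $o\in O$, to $o$. It sends an outer world with valuation $v\in M_*$ to some element of $\rho(s_v)\cap O$, which exists because $F$ is balanced.

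We check that $f(\rho'(u))=\rho(u)$. Let $w\in\rho'(u)$, so that $\gamma'(w)\in M^+_u$, and recall that $\gamma$ is injective.

- If $\gamma'(w)=\gamma(o)$ with $o\in O$, then $f(w)=o\in\rho(u)$.
- If $\gamma'(w)=v\in M_*$, then $v\in\rho(u)\cap I=\sigma(u)$. For inner $w$, we have $f(w)=v\in\rho(u)$. For outer $w$, (3) gives $f(w)\in\rho(s_v)\subseteq\rho(u)$.

Conversely, $\sigma(u)\subseteq\rho'(u)$, and every $o\in\rho(u)\cap O$ has a preimage in $\rho'(u)$ because $\gamma(o)\in M^+_u$. Thus $F$ is an image of $F'$, and $F\in\mathcal C$. □

We call $\mathrm{Min}_{\mathcal C_{\rm bal}}$ the *balanced semantics*. A schema is *redundant* for a semantics if adding one of its instances to a theory never changes the intended models. Consider the following two laws of standpoint logic, for all $s$:
$$\text{(L1)}\quad\Box_s(\Box_sp\to p),\qquad\qquad\text{(L2)}\quad\Box_s\Box_*p\to\Box_*p.$$

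**Corollary 21.**

1. *For $\mathcal S=\{*\}$, non-monotonic S4F is the only grounded regular semantics.*
2. *For every hierarchy, all grounded regular semantics agree with S4F standpoint logic on rule theories.*
3. *The balanced semantics is the greatest grounded regular semantics: it selects every model that any of them selects. It is the only one for which (L1) and (L2) are both redundant.*
4. *S4F standpoint logic is the least grounded regular semantics for which (L1) is redundant.*

**Proof.** For $\mathcal S=\{*\}$, we have $\mathcal C_{\rm bal}=\mathcal C_{\rm refl}$, which gives item 1. Item 2 follows from Lemma 19.

A schema of $\mathsf{SL}$ is redundant for $\mathrm{Min}_{\mathcal C}$ iff it is valid on all frames in $\mathcal C$. "If" is clear. For "only if", let an instance $\theta$ fail in a separated challenger $\mathfrak F$ of $M$ with frame in $\mathcal C$. Then $M$ is not intended for $\{\chi_{\mathfrak F}\}$, but it is intended for $\{\chi_{\mathfrak F},\theta\}$, as in (2).

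A reflexive frame validates (L1) iff every $R_s$-successor is its own $R_s$-successor, that is, iff the frame lies in $\mathcal C_{\rm S4F}$. It validates (L2) iff every $\rho(s)$ meets $O$; if some $\rho(s)$ does not, make $p$ true exactly on $I$. Since smaller classes select more models, items 3 and 4 follow from Theorem 20. □

Through the known embeddings into S4F (Schwarz and Truszczyński 1994), item 1 recovers the consistent extensions of Reiter (1980) and the stable models of logic programs. The only theories on which we prescribed an outcome were definite ones.

**Example 22.** Consider again $T=\{\Box_{\mathsf E}\Box_*f\}$ over $\{f\}$, where $*\not\preccurlyeq\mathsf E$. Its only state $M$ has the single valuation $\{f\}$. Add one outer world that falsifies $f$ and lies in $\rho(*)$ but not in $\rho(\mathsf E)$. This is a challenger that satisfies $T$ and has its frame in $\mathcal C_{\rm S4F}$. So $T$ has no minimal model in S4F standpoint logic. On a balanced frame, (L2) makes $f$ true everywhere, so the balanced semantics selects $M$.

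The balanced semantics needs no new reasoning procedure.

**Proposition 23.** *Let $T^+$ extend $T$ by $\Box_s\beta\to\beta$ for all $s\in\mathcal S$ and all boxed subformulas $\beta$ of $T$. Then $\mathrm{Min}_{\mathcal C_{\rm bal}}(T)=\mathrm{Min}_{\mathcal C_{\rm S4F}}(T^+)$.*

**Proof.** The added formulas hold in all states and on all balanced frames, which gives "⊇". For "⊆", let $\mathfrak F\Vdash T^+$ be a challenger of $M$ with frame in $\mathcal C_{\rm S4F}$. We find a challenger on a balanced frame that satisfies $T$.

If some $\beta$ is true in $M$ but false at the outer worlds, then each $\Box_s\beta$ is false there. So each $\rho(s)$ meets $O$, and the frame is already balanced.

Otherwise, every $\beta$ has the same value in both layers. Add a copy of $M_*$ to the outer layer, and put the copy of $M_s$ into $\rho(s)$. By induction, each copy agrees with its original on all subformulas of $T$, and the old worlds are unaffected. This gives the required challenger. □

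The translation is polynomial in $T$ and $\mathcal S$. The second-level upper bounds of Gorczyca and Strass, which allow the hierarchy to be part of the input, therefore carry over to the balanced semantics.

## 6 Discussion

We have shown that six postulates characterise the expansion semantics of the transitive sublogics of standpoint logic, and that they determine the complexity of reasoning. Together with the standard reading of definite rules, they leave only S4F for one standpoint, and only one meaning for standpoint default theories. This justifies the choice made by Gorczyca and Strass on rule theories. For theories that nest different standpoints, it speaks for the balanced variant.

Our results concern finite theories over finite vocabularies, and Theorem 16 fixes the hierarchy. Its algorithm uses the finite table of Lemma 12, which we prove to exist but do not compute from a presentation of the semantics. We have shown that Cut cannot be dropped, but we have not settled whether the other postulates are independent.

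For future work, it would be interesting to find postulates that relate different hierarchies and yield complexity bounds uniform in the number of standpoints. Another question is whether a similar characterisation holds for infinite theories, where states can no longer be described by single formulas.
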